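# Power Spectrum Pricing with a Local Subcarrier Solver: Monotone Dynamics for Two Single-Antenna Links, Arbitrary Local Dynamics for Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dual methods for multi-carrier interference networks adjust one power price per link and solve one non-convex subproblem per subcarrier. Their convergence proofs assume global maximizers, while implementations, including the subgradient stochastic approximation (SSA) algorithm of Liu and Hou, use a local solver such as gradient projection (GP). We study how much of the guarantee survives when GP is run to convergence with small steps.

For two links with one transmit antenna each, we prove that almost surely every limit point of SSA is a clearing price, defined through upper and lower limits of the mean power. This holds for every fading law, provided that the start and step of GP do not depend on the prices.

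For three or more single-antenna links, we prove a universality theorem. After rescaling, the mean drift on a small cube of prices can approximate *any* smooth vector field, together with any finite number of derivatives. We also construct a three-link network with zero duality gap on which SSA with the usual power-law step sizes almost surely fails to converge, from every initial price. GP can be globally optimal on this network with probability arbitrarily close to one. Both constructions use designed, non-Rayleigh fading laws, and they cover all GP starting powers between a fixed positive level and the full budget.

# 1 Introduction

## 1.1 Motivation

Weighted sum rate maximization over many subcarriers is non-convex, but its duality gap is small or zero [13, 20]. It is therefore natural to charge each link a price for power and optimize the subcarriers separately. Liu and Hou [12] develop this approach for multi-carrier MIMO ad hoc networks. Their SSA algorithm updates the prices from the current channel realization alone, and their Theorem 5 asserts convergence with probability one.

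The proof of that theorem needs the mean update to be a subgradient of the convex dual function. This is true when every subproblem is solved globally. However, Step 2 of SSA [12, Algorithm 4] calls centralized or distributed GP, which is a local method. The substitution is supported by experiments in which GP comes close to exhaustive search.

Can the convergence theorem be extended to the algorithm as specified? There is reason for hope. Along a smooth branch of local maximizers, the power vector is still the negative gradient of a convex function of the prices. Only the jumps between branches can spoil this structure. We show that the effect of these jumps changes sharply between two links and three.

## 1.2 Summary of Main Results

Our first result is positive. With two links, one transmit antenna per link, and price-independent GP settings, raising one price can only lower that link's power and raise the other's. We deduce that all limit points of SSA are clearing prices (Theorem 1). No accuracy is required of GP.

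Our second result shows that no comparable structure remains for $K\ge3$ links. Suitable fading laws make the rescaled mean drift approximate any $C^r$ vector field on a $K$-dimensional cube, with no auxiliary links (Theorem 2). The key is a three-link channel state in which raising a link's price *increases* the power that GP assigns to it.

Our third result is a global counterexample with three links (Theorem 3). The network satisfies the concave perturbation condition of [12], and SSA converges on it when the subproblems are solved exactly. With GP, exactly one price vector meets the budgets, and SSA almost surely fails to converge. For a fixed range of starting powers, the recurring budget error can be kept bounded away from zero as the number of subcarriers grows.

## 1.3 Related Work and Paper Organization

Dual spectrum optimization is developed in [13, 20], and ergodic guarantees for its stochastic version are proved in [16]. Local per-subcarrier solvers go back at least to iterative spectrum balancing [6, 20]. Tsiaflakis et al. [19] study a different obstacle to convergence, namely ties between *global* maximizers. There the prices converge and the difficulty is primal recovery.

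A local solver can be viewed as a biased subgradient oracle. The results in [4, 14, 18, 21] place the iterates, in various senses, near the solution set when the error is small. They allow general errors, and so they do not determine which errors GP can produce on an interference network. We know of no earlier two-link guarantee, universality theorem, or almost sure counterexample for this combination of algorithms.

Our questions are modeled on price adjustment in economics. The three results parallel stability under gross substitutes [1], the Sonnenschein–Mantel–Debreu theorem [7], and Scarf's unstable economies [17]. The last two rely on income effects, which are absent here because power is charged linearly. We also borrow ideas from cooperative systems [9], supermodular power control [10], ridge function approximation [11], and uniqueness through principal minors [8].

Section 2 gives the model. Section 3 treats two links. Section 4 proves universality, and Section 5 gives the counterexample. Section 6 concludes.

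# 2 Network Model and Problem Formulation

We write $e_k$ for the $k$th unit vector, $\mathbf 1$ for the all-ones vector, and $[x]_+=\max(x,0)$.

There are $K$ links and $M$ subcarriers. Each link has one transmit antenna and an average power budget of one, summed over subcarriers. On a given subcarrier, let $h_{kj}\in\mathbb C^{n_r}$ be the channel from transmitter $j$ to receiver $k$. At prices $u>0$, the subproblem [12, Eq. (19)] is to maximize

$$L(p;u)=\sum_{k}w_k\ln\Big(1+p_kh_{kk}^\dagger\big(I+\textstyle\sum_{j\ne k}p_jh_{kj}h_{kj}^\dagger\big)^{-1}h_{kk}\Big)-u\cdot p \tag{1}$$

over $p\ge0$. Constant factors are absorbed into the weights $w_k>0$.

**Inner solver.** A *sweep* of GP applies

$$p_k\leftarrow[p_k+z\,\partial_kL(p;u)]_+ \tag{2}$$

to all links, either simultaneously (centralized GP) or in cyclic order (distributed GP). All our results cover both versions.

The gradient of $L$ has a Lipschitz constant $\Lambda$ on the orthant that does not depend on $u$. Throughout, each run uses a constant step $0<z\le\min\{1/10,1/(2\Lambda)\}$. Since $L$ is analytic and has bounded superlevel sets, the iterates converge to a Karush-Kuhn-Tucker (KKT) point [2, 5]. This limit is the output of GP. Since $\partial_kL<w_k/p_k-u_k$ for $p_k>0$, every KKT point satisfies

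$$0\le p_k\le w_k/u_k. \tag{3}$$

**Outer iteration.** Fix a box $\mathcal U=[u_{\min},u_{\max}]^K$ with $0<u_{\min}<1<u_{\max}$, and let $\Pi$ be the projection onto it. The positive lower limit keeps the powers bounded. Channels are i.i.d. over time. If $p^{(m)}(n)$ is the output of GP on subcarrier $m$ at time $n$, then SSA is

$$u(n+1)=\Pi\Big[u(n)+s_n\Big(\sum_mp^{(m)}(n)-\mathbf 1\Big)\Big], \tag{4}$$

where $s_n>0$, $\sum s_n=\infty$ and $\sum s_n^2<\infty$.

The start and step of GP are measurable functions of the channel and the price. Let $P(u)=\mathbb E\sum_mp^{(m)}$ be the *mean power* at price $u$. The update direction in (4) is $P(u(n))-\mathbf 1+\zeta(n)$, where the $\zeta(n)$ are martingale differences, bounded by (3). Hence $\sum s_n\zeta(n)$ converges almost surely.

**Definition 1.** *Let $P_k^-(u)$ and $P_k^+(u)$ be the lower and upper limits of $P_k$ at $u$, including its value at $u$. A price $u\in\mathcal U$ is* clearing *if, for every $k$, we have $P_k^-(u)\le1$ unless $u_k=u_{\max}$, and $P_k^+(u)\ge1$ unless $u_k=u_{\min}$.*

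At an interior point where $P$ is continuous, this means $P(u)=\mathbf 1$.

# 3 Networks with Two Links

In this section $K=2$, and the start and step of GP may depend on the channel but not on the price. The weights, the fading law, $M$ and $n_r$ are arbitrary.

**Lemma 1.** *Each $P_k$ is non-increasing in $u_k$ and non-decreasing in the other price.*

*Proof.* The rate of link 1 is $\ln(1+p_1g(p_2))$ with $g$ non-increasing. Its derivative in $p_1$ is $g/(1+p_1g)$, which is non-increasing in $p_2$. The same argument applies to link 2, so $\partial_1\partial_2L\le0$.

Since $z\Lambda\le1$, the right side of (2) is non-decreasing in $p_k$. It is non-increasing in the other power and in $u_k$. Now run GP at prices $u$ and $u'$, where $u_1'\ge u_1$ and $u_2'\le u_2$. By induction over updates, $p_1'\le p_1$ and $p_2'\ge p_2$. Take limits and expectations. □

**Theorem 1** (Two Links)**.** *Under the assumptions of this section, almost surely every limit point of (4) is clearing. If there are finitely many clearing prices, then $u(n)$ converges almost surely.*

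*Proof.* The idea is that returning to a non-clearing point requires a loop, and Lemma 1 blocks one side of that loop.

Put $f=P-\mathbf 1$ and $\tau_n=\sum_{i<n}s_i$. Choose $B$ with $\|u(n+1)-u(n)\|\le Bs_n$, and fix a sample path on which $\sum s_n\zeta(n)$ converges.

We first record a barrier estimate. Let $\ell<u_{\max}$ and $d\ge0$. Suppose that, for $n\le i<n'$, we have $f_k(u(i))\ge d$ whenever $u_k(i)\le\ell$. Then

$$u_k(n')\ge\min\{\ell,\;u_k(n)+d(\tau_{n'}-\tau_n)\}-o(1), \tag{5}$$

where $o(1)\to0$ as $n\to\infty$, uniformly in $n'$. To see this, sum (4) from just after the last visit above $\ell$, or from $n$ if there was no such visit. On that stretch the projection can only increase $u_k$.

Suppose that $u(n_j)\to x$ and $x$ is not clearing. By exchanging the links, or reflecting both coordinates, we may assume that $P_1^-(x)>1$ and $x_1<u_{\max}$. By Lemma 1, there are $d,\rho>0$ with $x_1+\rho<u_{\max}$ such that

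$$f_1\ge d\quad\text{on }\mathcal U\cap\{u_1\le x_1+\rho,\ u_2\ge x_2-\rho\}.$$

We must have $u_2(n)<x_2-\rho$ infinitely often, since otherwise (5) gives $\liminf u_1(n)\ge x_1+\rho$. In particular, $x'=(x_1,x_2-\rho/2)$ lies in $\mathcal U$.

*Case 1: $f_2(x')\ge0$.* Then $f_2\ge0$ on $\{u_1\ge x_1,\ u_2\le x_2-\rho/2\}$. Start at $n_j$, with $j$ large. Until $u_2$ falls below $x_2-\rho$, (5) gives

$$u_1(n)\ge x_1+\min\{\rho,d(\tau_n-\tau_{n_j})\}-o(1).$$

If $u_2(n)\le x_2-\rho/2$ during this period, then $\tau_n-\tau_{n_j}\ge\rho/(3B)$. Hence $u_1(n)>x_1$ and $f_2(u(n))\ge0$. By (5) for the second coordinate, $u_2$ never falls below $x_2-\rho$. This is a contradiction.

*Case 2: $f_2(x')<0$.* Then $f_2<0$ on $\{u_1\le x_1,\ u_2\ge x_2-\rho/2\}$. Let $n_j'$ be the last time before $n_j$ at which $u_2<x_2-\rho/2$. These times tend to infinity. For $n_j'<n\le n_j$, (5) applied from $n$ to $n_j$ gives

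$$u_1(n)\le x_1-d(\tau_{n_j}-\tau_n)+o(1).$$

If $u_2(n)\le x_2-\rho/4$, then $\tau_{n_j}-\tau_n\ge\rho/(5B)$. Hence $u_1(n)<x_1$ and $f_2(u(n))<0$. Summing (4), we see that $u_2$ cannot climb from $x_2-\rho/2+o(1)$ to $x_2-\rho/4$. This is again a contradiction.

Finally, the increments tend to zero, so the limit set is connected. This proves the last assertion. □

# 4 Arbitrary Price Dynamics with Three or More Links

From now on $K\ge3$, $n_r=1$ and $w_k=10$. Then (1) becomes

$$L(p;u)=\sum_k10\ln\Big(1+\frac{p_k}{\sigma_k+\sum_{j\ne k}a_{kj}p_j}\Big)-u\cdot p.$$

Any noise levels $\sigma_k>0$ and cross gains $a_{kj}\ge0$ can be realized by a choice of channels. We fix $\theta\in(0,1]$ and allow GP to start anywhere in $[\theta,1]^K$. Put $\Gamma_0=1600/\theta^3$.

## 4.1 Switches

A *switch* is a channel state with a *hub* $b$ and a set of *leaves*. Leaf $j$ interferes with the hub with gain $a_j=a_{bj}$, and it has a nominal power $q_j>0$. We extend $a$ and $q$ by zero to the other links. The nominal hub noise is $\sigma_b^0=10-a\cdot q$. Cross gains not mentioned are zero, and links outside the switch have noise level 20. We use two types, with every labeling of the links.

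- **Star.** All links other than $b$ are leaves. The parameters satisfy $a_j\ge\Gamma_0$ and $a\cdot q<7$, and we set $\sigma_j=10-q_j$.
- **Triangle.** The leaves are 1 and 2, and the hub is 3. For a parameter $\Gamma\ge\Gamma_0$, set $(a_1,a_2)=(3,\Gamma)$ and $(q_1,q_2)=(2,1/\Gamma)$. Leaf 1 interferes with leaf 2 with gain $a_{21}=t=0.9$. The leaf noises are defined by
$$\sigma_2=8.2-\frac1\Gamma,\qquad \frac{10}{\sigma_1+2}=0.1+\frac9{10-1/\Gamma}.$$
In particular, $7<\sigma_1<8<\sigma_2$.

Let $U$ be $L$ as a function of the leaf powers, with all other powers zero. For a star, $-\nabla^2U$ is diagonal with entries $10/(\sigma_j+p_j)^2$. For a triangle, writing $v=(t,1)^T$,

$$-\nabla^2U=\Big[\frac{10}{(\sigma_1+p_1)^2}-\frac{10}{(\sigma_2/t+p_1)^2}\Big]e_1e_1^T+\frac{10\,vv^T}{(\sigma_2+tp_1+p_2)^2}.$$

In both cases,

$$0\prec-\nabla^2U\preceq\tfrac23I\quad\text{on the orthant.} \tag{6}$$

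The noises were chosen so that $\nabla U(q)=0$ at $u=\mathbf 1$. For $u$ near $\mathbf 1$, the maximizer $q(u)$ of $U$ is therefore unique, positive on the leaves, and smooth in $u$. Define

$$\Delta(u)=10/u_b-\sigma_b^0-a\cdot q(u),\qquad\text{so that }\Delta(\mathbf 1)=0.$$

**Lemma 2.** *For each switch there is a neighborhood of $\mathbf 1$ in which the following holds. Let the hub noise be $\sigma_b=\sigma_b^0+\xi>0$. From every start in $[\theta,1]^K$, GP returns*

$$q(u)\quad\text{if }\Delta(u)<\xi,\qquad\quad(10/u_b-\sigma_b)e_b\quad\text{if }\Delta(u)>\xi.$$

*Proof.* In the first case, GP silences the hub and enters an invariant region in which the hub stays silent. In the second case, there is only one KKT point. Appendix A gives the details. □

Each switch thus has a *jump* $J=(a\cdot q)e_b-q$ and a *normal* $\nu$, which is a positive multiple of

$$\nabla\Delta(\mathbf 1)=(-\nabla^2U(q))^{-1}a-10e_b.$$

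For a star, $-\nabla^2U(q)=I/10$, so

$$\nu=a-e_b,\qquad J=\sum_{j\ne b}q_j(\nu_je_b+\nu_be_j). \tag{7}$$

For a triangle, $-\nabla^2U(q)\to\frac1{10}\begin{pmatrix}1&t\\t&1\end{pmatrix}$ as $\Gamma\to\infty$. After scaling $\nu$, the three relevant coordinates satisfy

$$\nu\to(-0.9,\,1,\,0),\qquad J\to(-2,\,0,\,7). \tag{8}$$

**Remark 1.** In (8), $J_1\nu_1>0$, so a higher $u_1$ can give link 1 more power. Link 1 backs off slightly, which lets link 2 transmit more. This keeps the hub jammed, and link 1 is then no longer shut off for the hub's benefit.

## 4.2 Mixing Switches by Fading

Call $\phi:\mathbb R\to\mathbb R$ a *ramp* if it is smooth and non-decreasing and $\phi'$ has compact support.

**Lemma 3.** *Let*

$$G(y)=c-10y+\sum_iJ_i\,\phi_i(\nu_i\cdot y), \tag{9}$$

*where $c\in\mathbb R^K$, the sum runs over finitely many switches, and the $\phi_i$ are ramps. Let $R,\epsilon>0$ and let $r\ge0$ be an integer. There are $\eta_0,\delta_0>0$ such that, for every $M$ and every $0<\eta\le\min\{\eta_0,M\delta_0\}$, some fading law with i.i.d. subcarriers gives*

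$$\Big\|\frac{P(\mathbf 1+\delta y)-\mathbf 1}{\eta}-G(y)\Big\|_{C^r([-R,R]^K)}\le\epsilon,\qquad\delta=\eta/M.$$

*The function $P$ is smooth on this cube. The expected number of subcarriers with any interference is at most $C_0\eta$, where $C_0$ depends only on the ramps.*

*Proof.* By rescaling arguments and absorbing constants into $c$, assume that $\nu_i=\nabla\Delta_i(\mathbf 1)$ and $\phi_i=\pi_i\Phi_i$, where $\Phi_i$ is a distribution function. Let $q^{(i)}$ be the nominal powers of switch $i$. Put $\pi=\sum\pi_i$ and $c'=c-\sum\pi_iq^{(i)}$.

With probability $\delta\pi_i$, a subcarrier is in switch $i$ with hub noise $\sigma_b^0+\delta X$, where $X\sim\Phi_i$. Otherwise it is free of interference, with

$$\sigma_k=10-\frac{1+\eta c_k'}{M(1-\delta\pi)}.$$

The expected number of switches is $\pi\eta$.

In the interference-free state, GP returns the water-filling solution. At $u=\mathbf 1+\delta y$, this state contributes

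$$\Big[1+\eta c_k'-10\eta(1-\delta\pi)\frac{y_k}{1+\delta y_k}\Big]_+ \tag{10}$$

to $P_k$. The bracket is positive on the cube when $\eta_0$ and $\delta_0$ are small. By Lemma 2, switch $i$ contributes $\eta\pi_i$ times

$$q^{(i)}(u)+\Phi_i\Big(\frac{\Delta_i(u)}\delta\Big)\Big[\Big(\frac{10}{u_b}-\sigma_b^0\Big)e_b-q^{(i)}(u)\Big]-\delta e_b\int_{-\infty}^{\Delta_i(u)/\delta}x\,d\Phi_i(x).$$

As $\delta\to0$, we have $\Delta_i(\mathbf 1+\delta y)/\delta\to\nu_i\cdot y$ in $C^r$. The last display therefore tends to $q^{(i)}+J_i\Phi_i(\nu_i\cdot y)$ in $C^r$. Adding the contributions, $(P-\mathbf 1)/\eta$ depends on $(M,\eta)$ only through $\delta$, and it tends to $G$. □

## 4.3 Universality Theorem

Probabilities are non-negative, so switches cannot be subtracted. The next lemma shows that this is no restriction. Let $\mathcal C$ be the convex cone of fields on $[-1,1]^K$ of the form

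$$c-\gamma y+\sum_iJ_i\phi_i(\nu_i\cdot y),\qquad\gamma\ge0,$$

with finitely many switches and ramps.

**Lemma 4.** *For $K\ge3$, the cone $\mathcal C$ contains every polynomial vector field.*

*Proof. Step 1: linear span.* Fix $m\ge1$. Let $V_m$ be the linear span of the fields $J(\nu\cdot y)^m$ over all switches. In (7), $q$ ranges over an open set, so

$$(\nu_je_b+\nu_be_j)(\nu\cdot y)^m\in V_m\qquad(j\ne b).$$

The left side is a homogeneous polynomial in $\nu$. Since the membership holds on an open cone of vectors $\nu$, it holds for every $\nu\in\mathbb R^K$. For distinct $i,j,k$,

$$\nu_k(\nu_je_i+\nu_ie_j)+\nu_j(\nu_ke_i+\nu_ie_k)-\nu_i(\nu_ke_j+\nu_je_k)=2\nu_j\nu_ke_i.$$

Hence $e_i(\nu\cdot y)^m\in V_m$ for generic $\nu$, and then for all $\nu$ by continuity. Powers of linear forms span the homogeneous polynomials. So $V_m$ contains every homogeneous field of degree $m$.

*Step 2: linear fields.* Let $\mathcal L$ be the convex cone generated by $-I$ and the matrices $J\nu^T$. A ramp can be linear on any bounded interval, so each matrix in $\mathcal L$ defines a field in $\mathcal C$.

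By Step 1 with $m=1$, the cone $\mathcal L$ has an interior point. It is invariant under relabeling the links. Averaging over all labelings gives an interior point $Z$ in the plane spanned by $I$ and $\mathbf 1\mathbf 1^T$. Use the trace and the sum of the off-diagonal entries as coordinates on this plane. Averaging preserves both. Consider three generators.

- The matrix $-I$ has coordinates $(-K,0)$.
- By (8), a triangle with large $\Gamma$ has coordinates close to $(1.8,-1.3)$.
- A star with all $a_j=A$ and all $q_j=\bar q$ has trace $-2(K-1)A\bar q$. The sum of all its entries is $(K-1)\bar q(A-1)((K-1)A-1)$. Its direction therefore tends to $(0,1)$ as $A\to\infty$.

For large $\Gamma$ and $A$, these three vectors positively span the plane. Thus $-Z\in\mathcal L$, and $0=Z+(-Z)$ is an interior point of $\mathcal L$. Hence $\mathcal L$ contains every matrix.

*Step 3: higher degrees.* On any bounded interval, $\pm s^m+Cs$ is increasing for large $C$, and so agrees there with a ramp. By Step 2,

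$$\pm J(\nu\cdot y)^m=J\big[\pm(\nu\cdot y)^m+C\,\nu\cdot y\big]-CJ\nu^Ty\in\mathcal C.$$

Thus $V_m\subset\mathcal C$ for all $m\ge1$. Constants belong to $\mathcal C$ by definition. □

**Theorem 2** (Universality)**.** *Let $K\ge3$, $\theta\in(0,1]$ and $\epsilon>0$, and let $F:\mathbb R^K\to\mathbb R^K$ be of class $C^r$ with $r$ finite. There are $\kappa,\eta_0,\delta_0,C_0>0$ with the following property. For every $M$ and every $0<\eta\le\min\{\eta_0,M\delta_0\}$, there is a single-antenna network with $K$ links and $M$ subcarriers such that*

$$\Big\|\frac\kappa\eta\Big(P\big(\mathbf 1+\tfrac\eta My\big)-\mathbf 1\Big)-F(y)\Big\|_{C^r([-1,1]^K)}\le\epsilon$$

*for all choices of GP starts in $[\theta,1]^K$. At each price, GP solves all $M$ subproblems globally with probability at least $1-C_0\eta$.*

*Proof.* Polynomials are dense in $C^r$ on the cube. By Lemma 4, some $\tilde F\in\mathcal C$ is within $\epsilon/2$ of $F$. We can arrange that its coefficient $\gamma$ is positive by subtracting a small multiple of $y$. Put $\kappa=\gamma/10$, and apply Lemma 3 to $G=\tilde F/\kappa$ with tolerance $\epsilon/(2\kappa)$. On interference-free subcarriers the subproblem is concave, so GP is exact there. □

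**Remark 2.** The mean differential equation of SSA is $\dot u=P(u)-\mathbf 1$. Taking $r=1$, we see that with three links it can exhibit any behavior on a cube that persists under small $C^1$ perturbations. Examples include any finite number of stable equilibria, attracting periodic orbits, and hyperbolic horseshoes.

# 5 A Three-Link Network on Which SSA Does Not Converge

Theorem 2 controls only a small cube of prices. We now give an example that is controlled on the whole box. We use two published results on recursions $x(n+1)=x(n)+s_n(f(x(n))+\zeta(n))$ with smooth $f$, bounded martingale differences $\zeta(n)$, and

$$s_n=\beta n^{-\alpha},\qquad\beta>0,\quad\tfrac12<\alpha\le1. \tag{11}$$

- **Invariance** [3]. Almost surely, if the iterates are bounded, their limit set is compact and invariant under $\dot x=f(x)$.
- **Avoidance** [15, Theorem 1]. Suppose that $f(x^*)=0$ and $Df(x^*)$ has an eigenvalue with positive real part. Suppose also that the conditional mean of $[\zeta(n)\cdot e]_+$ is bounded below by a positive constant, for all unit vectors $e$, whenever $x(n)$ is near $x^*$. Then $\Pr\{x(n)\to x^*\}=0$.

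We apply both only to paths that eventually stay in an interior ball. There $P$ is smooth and the projection is eventually inactive.

**Theorem 3** (Non-convergence)**.** *Fix $\theta\in(0,1]$. There are $\eta_0,\delta_0,c_0,C_0>0$ such that, for every $M$ and every $0<\eta\le\min\{\eta_0,M\delta_0\}$, some single-antenna network with three links and $M$ subcarriers has the following properties, for all choices of GP starts in $[\theta,1]^3$.*

*(a) The duality gap is zero. With global maximizers in place of GP, (4) converges almost surely to the unique dual minimizer.*

*(b) At each price, GP solves all subproblems globally with probability at least $1-C_0\eta$.*

*(c) Exactly one $u^*\in\mathcal U$ satisfies $P(u^*)=\mathbf 1$.*

*(d) For every initial price and every step sequence (11), almost surely $u(n)$ does not converge, and*

$$\limsup_{n\to\infty}\|P(u(n))-\mathbf 1\|\ge c_0\eta.$$

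*Proof.* The idea is to place the same triangle in all three cyclic positions, which produces a single equilibrium that is unstable.

*Step 1: the limiting field.* Let $(J_i,\nu_i)$, $i=1,2,3$, be the cyclic shifts of a triangle, scaled as in (8). Choose an odd ramp $\phi$ with $\phi'\le1$ and $\phi'(0)=1$. Set

$$G(y)=-10y+5\sum_{i=1}^3J_i\phi(\nu_i\cdot y).$$

Let $\mathbf J$ and $\mathbf N$ have columns $J_i$ and $\nu_i$. These matrices are circulant, so $DG(0)=-10\mathbf C$, where

$$\mathbf C=I-\tfrac12\mathbf N^T\mathbf J\;\longrightarrow\;\begin{pmatrix}0.1&4.15&-3.5\\-3.5&0.1&4.15\\4.15&-3.5&0.1\end{pmatrix}\quad\text{as }\Gamma\to\infty.$$

The limit has the eigenvalue $0.75$ and a complex pair with real part $-0.225$. Its principal minors of orders one and two are $0.1$ and $14.535$, and its determinant is positive. Fix $\Gamma$ so large that all these signs hold for $\mathbf C$. Then $DG(0)$ has two eigenvalues with positive real part and none on the imaginary axis.

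Suppose that $G(y)=0$, and put $s=\mathbf N^Ty$. Write $\phi(s_i)=D_{ii}s_i$, where $D$ is diagonal with entries in $[0,1]$. Then $(I-\frac12\mathbf N^T\mathbf JD)s=0$. The determinant of this matrix is affine in each $D_{ii}$. At each vertex of $[0,1]^3$ it equals 1 or a principal minor of $\mathbf C$, so it is positive throughout. Hence $s=0$, and then $y=0$.

*Step 2: the whole price box.* Build the network of Lemma 3 for $G$. In the notation of its proof, put $R=\|c'\|_\infty+10\pi+1$, and take $C^1$ approximation on $[-2R,2R]^3$. Make $\delta_0$ so small that this cube corresponds to interior prices and $10(1-\delta\pi)/(1+\delta R)\ge1$.

Formula (10) holds at every price and is non-increasing in $y_k$. By (3), the switches add between $0$ and $10\pi\eta/u_k$ to $P_k$. For small $\eta_0$, it follows that

$$P_k\le1-\eta\ \text{ if }y_k\ge R,\qquad P_k\ge1+\eta\ \text{ if }y_k\le-R. \tag{12}$$

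On the cube, $G_\delta=(P-\mathbf 1)/\eta$ tends to $G$ in $C^1$. The only zero of $G$ is non-degenerate. So for small $\delta$, the field $G_\delta$ has exactly one zero $y_\delta$, which tends to $0$ and is linearly unstable. This proves (c). Part (b) follows from Lemma 3.

*Step 3: avoidance.* At prices near $u^*$, the output on a subcarrier is close to each of $7e_1,7e_2,7e_3$ and $2e_1$ with probability bounded below. These four points are affinely independent, and the subcarriers are independent. Hence the conditional covariance of $\zeta(n)$ is uniformly positive definite near $u^*$. A centered variable $X$ with $|X|\le B$ satisfies $\mathbb E[X]_+\ge\mathbb EX^2/(2B)$. The avoidance theorem therefore gives $\Pr\{u(n)\to u^*\}=0$.

No other limit is possible. Near a point with $\|y\|_\infty>R$, (12) gives some coordinate an inward drift of at least $\eta$. A limit with $\|y\|_\infty\le R$ must be a zero of the continuous drift. So $u(n)$ almost surely does not converge.

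*Step 4: size of the error.* The matrix $A=DG(0)$ is normal. With $S=A+A^T$, we have $SA+A^TS=S^2\succ0$. Hence there is a closed ball $\mathcal B$ about $0$, the same for all small $\delta$, on which

$$V(y)=(y-y_\delta)^TS(y-y_\delta)$$

has positive derivative along $G_\delta$ except at $y_\delta$.

On a compact invariant subset of $\mathcal B$, this derivative vanishes wherever $V$ is maximal or minimal. Thus $V$ is identically zero there, and the subset is $\{y_\delta\}$. By invariance and Step 3, the iterates almost surely lie outside $\mathcal B$ infinitely often. Outside $\mathcal B$, uniform convergence and (12) give $\|G_\delta\|\ge c_0$, with $c_0$ independent of small $\delta$. This proves (d).

*Step 5: the exact solver.* The law of each subcarrier has one atom, at which the rates are concave. The remainder is non-atomic, so it contributes a convex set of expected rates and powers by Lyapunov's convexity theorem, as in [13]. The perturbation function is therefore concave. Zero power is strictly feasible, so the duality gap is zero.

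Global maximizers also satisfy (3), and hence (12). This confines the dual minimizers to $\|y\|_\infty\le R$. There the interference-free state makes the dual function strictly convex. The minimizer is thus unique, and the usual stochastic subgradient convergence theorem applies [12, Theorem 5]. □

**Remark 3.** Restarts within $[\theta,1]^3$ do not help. Near $u=\mathbf 1$ they almost surely give the same output, and elsewhere the proof uses only (3) and water-filling. The equal-power start is covered by $\theta=1/M$, with constants that then depend on $M$.

**Remark 4.** The constructions embed in MIMO networks of any antenna size. Use the channel matrices $h_{kj}e_1e_1^T$ and diagonal initial covariances with first entries in $[\theta,1]$. The covariances remain diagonal, their first entries follow (2), and their other entries fall to zero.

# 6 Conclusion

For single-antenna transmitters and small-step GP, the threshold for a general guarantee lies between two and three links. With two links and price-independent GP settings, all limit points of SSA are clearing. With three links, the mean drift can locally approximate any vector field, and SSA can fail to converge almost surely. Neither a zero duality gap nor a solver that is almost always exact prevents this failure.

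These results concern the iterates and do not contradict guarantees for time averages. The constants in our examples are small and have not been optimized. We leave open the case of i.i.d. Rayleigh fading and the case of two links with several transmit antennas.

# References

[1] K. J. Arrow, H. D. Block, and L. Hurwicz. On the stability of the competitive equilibrium, II. *Econometrica*, 27, 1959.

[2] H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.*, 137, 2013.

[3] M. Benaïm. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*. Springer, 1999.

[4] J. Bolte, T. Le, E. Moulines, and E. Pauwels. Inexact subgradient methods for semialgebraic functions. arXiv:2404.19517, 2024.

[5] J. Bolte, S. Sabach, and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.*, 146, 2014.

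[6] R. Cendrillon and M. Moonen. Iterative spectrum balancing for digital subscriber lines. In *Proc. IEEE ICC*, 2005.

[7] G. Debreu. Excess demand functions. *J. Math. Econom.*, 1, 1974.

[8] D. Gale and H. Nikaido. The Jacobian matrix and global univalence of mappings. *Math. Ann.*, 159, 1965.

[9] M. W. Hirsch. Systems of differential equations which are competitive or cooperative. I: Limit sets. *SIAM J. Math. Anal.*, 13, 1982.

[10] J. Huang, R. A. Berry, and M. L. Honig. Distributed interference compensation for wireless networks. *IEEE J. Sel. Areas Commun.*, 24(5), 2006.

[11] V. Ya. Lin and A. Pinkus. Fundamentality of ridge functions. *J. Approx. Theory*, 75, 1993.

[12] J. Liu and Y. T. Hou. Power spectrum optimization of multi-carrier MIMO ad hoc networks: A dual stochastic approximation approach. Manuscript, Virginia Tech.

[13] Z.-Q. Luo and S. Zhang. Dynamic spectrum management: Complexity and duality. *IEEE J. Sel. Topics Signal Process.*, 2(1), 2008.

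[14] A. Nedić and D. P. Bertsekas. The effect of deterministic noise in subgradient methods. *Math. Program.*, 125, 2010.

[15] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 18(2), 1990.

[16] A. Ribeiro. Ergodic stochastic optimization algorithms for wireless communication and networking. *IEEE Trans. Signal Process.*, 58(12), 2010.

[17] H. Scarf. Some examples of global instability of the competitive equilibrium. *Internat. Econom. Rev.*, 1(3), 1960.

[18] V. B. Tadić and A. Doucet. Asymptotic bias of stochastic gradient search. *Ann. Appl. Probab.*, 27(6), 2017.

[19] P. Tsiaflakis, I. Necoara, J. A. K. Suykens, and M. Moonen. Improved dual decomposition based optimization for DSL dynamic spectrum management. arXiv:1302.3146.

[20] W. Yu and R. Lui. Dual methods for nonconvex spectrum optimization of multicarrier systems. *IEEE Trans. Commun.*, 54(7), 2006.

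[21] J. Zhang, D. Zheng, and M. Chiang. The impact of stochastic noisy feedback on distributed network utility maximization. *IEEE Trans. Inf. Theory*, 54(2), 2008.

# A Proof of Lemma 2

Take $\|u-\mathbf 1\|_\infty\le\theta/40$. Shrink the neighborhood so that $q(u)$ is positive on the leaves and $a\cdot q(u)\le8$, and so that $q_1(u)\ge7/4$ for a triangle. Links outside the switch are isolated and have zero power at every KKT point. Below, $q$ means $q(u)$, and $Y=a\cdot p$ is the interference at the hub.

**The case $\Delta(u)>\xi$.** Here $\sigma_b+a\cdot q<10/u_b$. Consider any KKT point. If $p_b=0$, then by (6) the leaves are at $q$. This gives $\partial_bL=10/(\sigma_b+a\cdot q)-u_b>0$, a contradiction. Hence $p_b>0$ and $\sigma_b+Y+p_b=10/u_b$.

Put $\lambda=10/(\sigma_b+Y)-u_b>0$. For each leaf, $\partial_jL=\partial_jU-\lambda a_j$. In the leaf coordinates, the KKT conditions give

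$$\nabla U(p)\cdot(q-p)\le\lambda(a\cdot q-Y).$$

Suppose that some leaf is active. Since all $a_j\ge3$, we have $\|\nabla U(p)\|\ge3\lambda$. Integrating (6) along the segment from $q$ to $p$ gives $\nabla U(p)=\bar A(q-p)$, with $0\prec\bar A\preceq\frac23I$. Therefore

$$\nabla U(p)\cdot(q-p)\ge\tfrac32\|\nabla U(p)\|^2\ge13.5\lambda^2,$$

and so $a\cdot q-Y\ge13.5\lambda$. On the other hand,

$$a\cdot q-Y<\frac{10}{u_b}-\frac{10}{u_b+\lambda}\le\frac{10\lambda}{u_b^2}<13.5\lambda.$$

Thus no leaf is active. The only KKT point is $(10/u_b-\sigma_b)e_b$, and GP returns it.

**The case $\Delta(u)<\xi$.** Here $\sigma_b+a\cdot q>10/u_b$. Define the closed region

$$\mathcal R=\begin{cases}\{p_b=0,\ p_j\ge q_j\text{ for all leaves}\}&\text{for a star},\\ \{p_b=0,\ p_1\le q_1,\ a\cdot p\ge a\cdot q\}&\text{for a triangle}.\end{cases}$$

It suffices to show that GP enters $\mathcal R$ and stays there. Its limit is then a KKT point with $p_b=0$, which must be $q$.

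*Entering $\mathcal R$.* Call a leaf *strong* if $a_j\ge\Gamma_0$. These are all leaves of a star, and leaf 2 of a triangle. Consider the first $T=\lceil5/(4z)\rceil$ sweeps, so that $5/4\le zT\le3/2$. We claim that throughout these sweeps:

- $p_b\le1$;
- every strong leaf has $p_j\ge\theta/2$;
- in a triangle, $p_1\le7/4$.

While these bounds hold,

$$\partial_bL\le\frac{20}{\Gamma_0\theta}-u_b\le-\frac45.$$

A strong leaf sees noise plus interference of at most 10. Its marginal harm to the hub is at most $10a_jp_b/Y^2\le40/(\Gamma_0\theta^2)=\theta/40$. Hence

$$\partial_jL\ge\frac{10}{10+p_j}-u_j-\frac\theta{40}\ge-\frac{p_j}{10}-\frac\theta{20}.$$

So $\min(p_j,\theta)$ loses at most $3z\theta/20$ per sweep, and less than $\theta/2$ in total. In a triangle, $\partial_1L\le10/7-u_1<1/2$, so $p_1$ gains at most $3/4$. The claim follows by induction over updates.

After $T$ sweeps, $p_b=0$. Each strong leaf has $a_jp_j\ge\Gamma_0\theta/2>8\ge a\cdot q$, and in a triangle $p_1\le7/4\le q_1$. Thus $p\in\mathcal R$.

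*Staying in $\mathcal R$.* On $\mathcal R$ we have $Y\ge a\cdot q$, so $\partial_bL<0$. The hub stays silent and the leaves follow the gradient of $U$. For a star, each leaf update is non-decreasing in $p_j$ and fixes $q_j$. It therefore preserves $p_j\ge q_j$.

For a triangle, put $x=p-q$ and $W=x_2+3x_1/\Gamma$. On $\mathcal R$ we have $x_1\le0\le W$, and hence $x_2\ge0$. Write

$$\partial_2U=\psi(tp_1+p_2),\qquad\partial_1U=\chi(p_1)+t\,\psi(tp_1+p_2),$$

where

$$\psi(s)=\frac{10}{\sigma_2+s}-u_2,\qquad\chi(p_1)=\frac{10}{\sigma_1+p_1}-\frac{10}{\sigma_2/t+p_1}-u_1+tu_2.$$

Both functions have slopes in $(-1,0)$, and both vanish when $p=q$. Since $x_1\le tx_1+x_2\le W$, we obtain $-W\le\psi\le|x_1|$ and $0\le\chi\le|x_1|$. Consequently,

$$-W\le\partial_1U\le2|x_1|,\qquad\partial_2U\ge-W.$$

An update of either leaf, or of both, raises $p_1$ by at most $2z|x_1|\le|x_1|$. It lowers $W$ by at most $2zW\le W$. Projection onto the orthant preserves both $p_1\le q_1$ and $W\ge0$. Hence $\mathcal R$ is invariant, which completes the proof. □
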